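# Depth Squares the Width: Global Convergence of Residual Networks with Shared Features to Interpolating Neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep residual network whose layers are tied at initialization discretizes a neural ODE, and Marion, Wu, Sander and Biau showed that training preserves this structure. Their global convergence theorem needs small labels and a width at least proportional to the sample size $n$. When the width is below $n$, the tangent kernel at this initialization is singular at every depth. We prove global convergence in this singular regime. We consider networks whose layers share $m$ fixed random features and do not read the output coordinates. If $m\ge\sqrt{8n}+4$ and the network is deep enough, gradient flow with weight decay $\lambda$ reaches loss $O(\lambda)$, for arbitrary labels and almost every bounded initialization. If $\lambda$ decreases slowly to zero, the loss tends to zero and the trained network discretizes an interpolating neural ODE, even when the initial one does not. No assumption is made on the trajectory, and the order $\sqrt n$ is optimal. For generic labels, we also prove a conditional convergence theorem for plain gradient flow at a width independent of $n$.

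## 1 Introduction

A residual network with branches scaled by the inverse depth computes

$$h_k=h_{k-1}+\frac1L V_k\,\sigma(W_kh_{k-1}),\qquad k\in\{1,\dots,L\},$$

where $h_k\in\mathbb R^q$, $V_k\in\mathbb R^{q\times m}$ and $W_k\in\mathbb R^{m\times q}$. If the weights vary smoothly with $k$, this is an Euler scheme for a neural ODE. Marion et al. (2024) start from $V_k=0$ and $W_k=W$, and prove that gradient flow keeps the weights smooth. They also prove convergence to an interpolating neural ODE, through a Polyak–Łojasiewicz (PL) inequality, when $m\gtrsim n$ and the labels are small.

Depth gives no help in that argument. At initialization all layers carry the same $m$ features, so the linearization in $V$ is a random feature model of width $m$. For $m<n$ it cannot fit general labels. A narrower network can succeed only if training makes its layers differ and uses their composition to build new features. The question of this paper is whether training does so.

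We show that it does, and the mechanism comes from the ODE structure. When residual branches are small, letting two of them oscillate across depth, a quarter period apart, moves the hidden states along their Lie bracket. Brackets contain the $m^2$ products $\sigma(w_j\cdot h)\sigma'(w_k\cdot h)$. These products are absent from the gradient at initialization, but they appear in the Hessian. They destabilize every critical point whose residual is correlated with them.

**Contributions.** We keep $W$ shared and fixed, and train the $V_k$. Our first contribution (Section 4.1) is a second-order substitute for the PL inequality. It holds at width of order $\sqrt n$ and degrades only linearly with the size of the weights.

Our main contribution (Section 4.2) is global convergence at that width, for arbitrary labels, when the branches do not read the output coordinates. The algorithm is gradient flow with weight decay. The trained weights are Lipschitz in depth, so the ODE structure is produced by training and need not be assumed at initialization. We also show that the convergence theorem fails when $n>m(m+1)$.

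Finally (Section 4.3), we show that beyond this threshold, for generic labels, plain gradient flow still interpolates as long as its weights stay in a prescribed ball.

## 2 Related work

**Convergence of deep residual networks.** Besides Marion et al. (2024), the closest work is Barboni et al. (2022), who also use fixed features. They require a positive definite feature kernel, hence $m\ge n$, and either a small initial loss or an embedding that makes the problem local. They leave large initial losses open. Mean-field analyses use a distribution of neurons at each depth (Lu et al., 2020; Barboni et al., 2024; Daudin and Delarue, 2025). Independent initialization produces such a distribution even at fixed width (Chizat, 2025), whereas shared features do not. Zhang and Peyré (2026) obtain depth-uniform rates for linear networks under an a priori bound on the trajectory. We know of no earlier global convergence theorem for nonlinear networks with fewer shared features than samples.

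**Loss landscapes.** Hardt and Ma (2017) exclude spurious critical points for near-identity linear networks. Bartlett et al. (2018) do so for nonlinear layers in function space, and show that this fails at fixed width. Nguyen et al. (2019) exclude bad valleys when many neurons are connected to the output. Du and Lee (2018) find a $\sqrt n$ width threshold for shallow quadratic networks, by a rank argument. Bai and Lee (2020) combine second-order expansions of wide shallow networks with saddle avoidance.

**Geometric control.** Lie brackets explain why narrow neural ODEs can interpolate (Cuchiero et al., 2020; Agrachev and Sarychev, 2022). Gassiat and Suciu (2024) ask whether gradient methods find such interpolants. Starting from white-noise controls, they prove convergence for step-two nilpotent systems, and for general bracket-generating systems if the trajectory is bounded.

We borrow three ideas. The vanishing of brackets under a second-order condition is due to Goh (1966); see Agrachev and Sarychev (1996). Estimates that degrade linearly with the control appear in Chitour (2006) and in Gassiat and Suciu (2024). Approximate conservation of energy across layers under weight decay appears in Owhadi (2023).

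## 3 Definitions and notation

**Residual network.** Let $\varphi(z)=\sigma(Wz)$, where $W$ has rows $w_1,\dots,w_m$. The network is

$$h_0=Ax,\qquad h_k=h_{k-1}+\frac1LV_k\varphi(h_{k-1}),\qquad F^L(x)=Bh_L. \tag{1}$$

The matrices $A\in\mathbb R^{q\times d}$, $B\in\mathbb R^{d'\times q}$ and $W$ are fixed, with $BB^\top=I$. We omit width normalizations, which only affect constants. The activation $\sigma$ is real-analytic on $\mathbb R$, and $\sigma'$ is bounded and is not an algebraic function. Examples are tanh, GELU, SiLU, softplus, erf and sine.

**Data and loss.** The inputs $(x_1,\dots,x_n)$ have a joint density and are independent of $W$. The labels are arbitrary. We put $r_i=F^L(x_i)-y_i$ and

$$\ell=\tfrac12|r|^2,\qquad \ell_\lambda=\ell+\tfrac\lambda2\|V\|^2,\qquad \|V\|^2=\frac1L\sum_{k=1}^L|V_k|^2,\qquad \|V\|_\infty=\max_k|V_k|.$$

Here $|\cdot|$ is the Euclidean or Frobenius norm. Statements hold almost surely in $W$ and the inputs, simultaneously for all labels considered. Constants may depend on $\sigma,A,B,W$ and the inputs.

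**Fixed matrices.** Our main setting is the following.

> **(S)** We have $q\ge\max(d,2)+d'$. The matrix $A$ copies $x$ into the first $d$ coordinates, and $B$ reads the last $d'$. The last $d'$ columns of $W$ are zero, and its other entries are independent standard Gaussians.

These are the initial matrices of Marion et al. (2024), except for the zero columns. The branches write to the output coordinates but do not read them.

**Training algorithm.** Gradients and Hessians refer to the norm $\|\cdot\|$. Gradient flow with weight decay $\lambda\ge0$ is

$$\frac{dV_k}{dt}=-L\frac{\partial\ell}{\partial V_k}-\lambda V_k. \tag{2}$$

A *second-order point* of $\ell_\lambda$ has zero gradient and positive semidefinite Hessian.

**Proposition 1.** *The flow (2) exists for all $t\ge0$. It converges whenever it has an accumulation point, which is always the case if $\lambda>0$. For almost every $V(0)$, the limit, if it exists, is a second-order point.*

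**Neural ODE.** Given $\mathcal V:[0,1]\to\mathbb R^{q\times m}$, the continuous model is $H(0)=Ax$, $H'=\mathcal V\varphi(H)$, with output $BH(1)$.

**Stacked notation.** From now on, $h_k\in\mathbb R^N$, with $N=nq$, collects the hidden states of all samples, and $a=h_0$. For $E\in\mathbb R^{q\times m}$, let $X_E(z_1,\dots,z_n)=(E\varphi(z_i))_{i\le n}$. The backward states $p_k=\partial\ell/\partial h_k$ satisfy

$$p_{k-1}=p_k+\frac1LDX_{V_k}(h_{k-1})^\top p_k, \tag{3}$$

with $p_L=(B^\top r_i)_{i\le n}$. We write $[X,Y]=DY\,X-DX\,Y$.

## 4 Global convergence below the linear width threshold

### 4.1 A second-order substitute for the PL inequality

**Definition 1.** The *bracket condition* holds if the vectors $X_E(a)$ and $[X_E,X_{E'}](a)$, for $E,E'\in\mathbb R^{q\times m}$, span $\mathbb R^N$.

This is a rank condition at the inputs only. The vectors $X_E(a)$ alone cannot span unless $m\ge n$.

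**Proposition 2.** *Assume (S) and $m\ge\sqrt{8n}+4$. Then the bracket condition holds almost surely. The same is true if all entries of $W$ are independent standard Gaussians.*

**Proposition 3.** *Assume the bracket condition, and let $\rho(V)=1+\min(\|V\|^2,\|V\|_\infty)$. There is a constant $K$, independent of the labels, of $L$ and of $\lambda\ge0$, such that every second-order point $V$ of $\ell_\lambda$ with $L\ge K\rho(V)$ satisfies*

$$|p_0|\le K\lambda\rho(V).$$

The proof uses only a fraction of order $1/\rho(V)$ of the layers, next to the input. There the hidden states are still close to $a$, whatever the rest of the network does. This avoids the exponential dependence on $\|V\|$ that Grönwall's inequality would give.

Under (S) we have $BW^\top=0$, so (3) gives $Bp_{k,i}=r_i$ for every layer $k$ and sample $i$. Under the hypotheses of Proposition 3, therefore,

$$|r|\le|p_0|\le K\lambda\rho(V). \tag{4}$$

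### 4.2 Convergence for arbitrary labels

We first keep the weight decay constant.

**Theorem 4.** *Assume (S) and $m\ge\sqrt{8n}+4$. Fix any labels, $M>0$ and $\lambda>0$. There are $L_0$ and $C$ such that, for every $L\ge L_0$ and almost every $V(0)$ with $\|V(0)\|\le M$, the flow (2) converges to a point $V^*$ with*

$$\ell(V^*)\le4K^2\lambda\Big(\ell(V(0))+\tfrac\lambda2(1+M^2)\Big),\qquad \|V^*\|_\infty\le C,\qquad \max_k|V^*_{k+1}-V^*_k|\le\frac CL.$$

*Here $K$ is the constant of Proposition 3.*

The initialization may be an arbitrarily small random perturbation of $V=0$. It may also be independent across layers. The constants do not deteriorate as the perturbation shrinks, so the theorem does not rely on feature diversity supplied by the noise.

To interpolate exactly at a fixed depth, we let the weight decay vanish. Stage $j\ge0$ runs (2) with $\lambda_j=2^{-j}\lambda_0$ for a deterministic duration $T_j$. We write $V^{(j)}$ for the weights at the start of stage $j$. The schedule is *slow enough* if each $T_j$ exceeds a finite threshold. This threshold may depend on the problem, on $L$, on the failure probability and on the earlier durations.

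**Theorem 5.** *Assume (S) and $m\ge\sqrt{8n}+4$. Fix any labels, $M>0$ and $\lambda_0>0$. There are $L_0$ and $C$ with the following property. Let $L\ge L_0$ and $\delta>0$, and let $V(0)$ have a density supported in $\{\|V\|\le M\}$. For every slow enough schedule, with probability at least $1-\delta$:*

*(i) Throughout stage $j$, we have $\|V(t)\|\le C$ and $\ell(V(t))\le C\lambda_j$. In particular, the loss tends to zero.*

*(ii) Every accumulation point $V^\infty$ of $(V^{(j)})$ interpolates the data and satisfies $\|V^\infty\|_\infty\le C$ and $|V^\infty_{k+1}-V^\infty_k|\le C/L$.*

*(iii) Each such $V^\infty$ satisfies the Lagrange condition for minimizing $\|V\|^2$ among interpolating networks.*

*Any sequence of weights satisfying (ii), with $L\to\infty$, has a subsequence converging uniformly in depth to a Lipschitz function $\mathcal V$. The neural ODE with weights $\mathcal V$ interpolates the data.*

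The width in Theorem 4 is optimal up to a constant factor.

**Proposition 6.** *Let $A$, $W$ and the inputs be arbitrary.*

*(i) If $n>m$, there are labels for which $V=0$ is a critical point with arbitrarily small positive loss, at every depth. No PL inequality then holds around $V=0$.*

*(ii) If $n>m(m+1)$, there are labels for which $V=0$ has loss $1/2$ and is a nondegenerate local minimum of $\ell_\lambda$, for every $L$ and every $\lambda>0$. It then attracts an open set of initializations.*

### 4.3 Generic labels and arbitrary sample size

The labels in Proposition 6 are exceptional. To treat the others, we use an additional assumption on the activation.

> **(G)** The function $\sigma$ is entire. There are $\gamma>0$ and $\beta\ge1$ such that, as $\tau\to\pm\infty$ and for every integer $l\ge0$,
> $$\log|\sigma(\mathrm i\tau)|\sim\gamma|\tau|^\beta,\qquad \frac{\sigma^{(l)}(\mathrm i\tau)}{\sigma(\mathrm i\tau)}\sim\big(-\mathrm i\gamma\beta\,\mathrm{sgn}(\tau)|\tau|^{\beta-1}\big)^l.$$

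This holds for sine, with $(\gamma,\beta)=(1,1)$. Since $\int_0^\tau e^{t^2/2}dt\sim e^{\tau^2/2}/\tau$, it also holds for GELU, with $(1/2,2)$, and for erf, with $(1,2)$.

**Theorem 7.** *Assume (G). Let $A$ have rank $q\ge2$, let $W$ be standard Gaussian, and let $m\ge4q(q+3)$. Let $n$ be arbitrary, and suppose that $\nabla\ell(0)\ne0$. For every $M$ there are $L_0$ and $c>0$ such that, for $L\ge L_0$ and $\|V\|\le M$,*

$$\|\nabla\ell(V)\|+\max\big(0,-\lambda_{\min}(\nabla^2\ell(V))\big)\ge c\,|r|. \tag{5}$$

*Consequently, for almost every $V(0)$, gradient flow without weight decay either converges to an interpolating network or satisfies $\|V(t)\|>M$ for all large $t$.*

The condition $\nabla\ell(0)\ne0$ does not depend on $L$, and it excludes only a proper affine subspace of labels. Here the branches read all coordinates. Unlike Theorems 4 and 5, this result is conditional, because we do not rule out escape from the ball.

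The proof shows that no nontrivial trajectory near generic inputs satisfies Goh's condition. For generic vector fields, results of this kind are due to Agrachev and Gauthier (2001) and Chitour et al. (2006). Our vector fields are prescribed by $\sigma$, so we draw the genericity from the data.

### 4.4 Other architectures

**Corollary 8.** *The conclusions of Theorem 5 extend as follows.*

*(i) Fix $\varepsilon>0$ and keep the form (1) only in the first $\lceil\varepsilon L\rceil$ layers. Replace the others by arbitrary blocks $g(z,\theta)$, analytic in $(z,\theta)$, with $g(z+B^\top o,\theta)=g(z,\theta)+B^\top o$ for all $o$. Train and penalize $(V,\theta)$ jointly, for any Euclidean norm on $\theta$. If the initial norm and loss are bounded uniformly in $L$, then Theorem 5(i) holds.*

*(ii) If all entries of $W$ are Gaussian, then Theorem 5 holds provided that $\ell(V(0))\le\lambda_0$ and $\lambda_0$ is below a threshold independent of $L$.*

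Part (i) allows the inner matrices to be trained in all but a small fraction of the layers. Part (ii) removes the zero columns in the small-label regime.

## 5 Conclusion

With $m$ shared features, a PL argument at the tied initialization can handle at most $m$ samples. Gradient flow with weight decay handles order $m^2$ samples with arbitrary labels, and this order is optimal. The networks it finds discretize neural ODEs.

Our theorems give no bound on the training time, and the constants are not explicit. The unconditional results use weight decay and fixed features in the first layers. For large labels, they also use output coordinates that the branches do not read. Removing these conditions remains open, as does excluding escape in Theorem 7.

# Appendix

**Organization.** Section A studies the Hessian and the critical points at large depth. Section B proves all results except Theorem 7, which is proved in Section C. Section D contains a technical lemma.

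## A General results at large depth

Since $\sigma'$ is bounded, $|X_E(z)|\le C_0|E|(1+|z|)$ and $|DX_E(z)|\le C_0|E|$ for some $C_0$. Moreover, $L^{-1}\sum_k|V_k|\le\|V\|$ and $|V_k|/L\le\|V\|/\sqrt L$. Grönwall's inequality therefore bounds $h_k$ in terms of $\|V\|$, uniformly in $L$. It also gives

$$|p_k|\le e^{C_0\|V\|}|p_L|,\qquad\text{and}\qquad |p_k|\le e^{2C_0\|V\|}|p_0|\ \text{ if }L\ge4C_0^2\|V\|^2. \tag{6}$$

### A.1 The second variation

Perturb $V$ to $V+\epsilon u$. The derivative $\eta_k$ of $h_k$ at $\epsilon=0$ satisfies $\eta_0=0$ and

$$\eta_k=\eta_{k-1}+\frac1L\big(DX_{V_k}\eta_{k-1}+X_{u_k}\big),$$

with all fields evaluated at $h_{k-1}$. For any smooth loss $\psi(h_L)$, the second derivative is $\nabla^2\psi[\eta_L,\eta_L]+Q^L(u)$, where

$$Q^L(u)=\frac1L\sum_{k=1}^Lp_k\cdot\big(2DX_{u_k}\eta_{k-1}+D^2X_{V_k}[\eta_{k-1},\eta_{k-1}]\big). \tag{7}$$

Indeed, let $\zeta_k$ be the second derivative of $h_k$. By (3), the difference $p_k\cdot\zeta_k-p_{k-1}\cdot\zeta_{k-1}$ is the $k$-th term of (7), and these terms telescope.

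We identify sequences indexed by layers with step functions on $[0,1]$.

**Lemma 9.** *Consider networks with $L\to\infty$, input $a$, and weights converging weakly in $L^2$ to $\mathcal V$. Let $p$ solve (3), with $p_0\to\pi$. Then $(h,p)$ converges uniformly to the solution of*

$$H'=X_{\mathcal V}(H),\qquad P'=-DX_{\mathcal V}(H)^\top P \tag{8}$$

*with $H(0)=a$ and $P(0)=\pi$. Suppose also that $Q^L(u)\ge-\epsilon_L\|u\|^2$ whenever $\eta_L=0$, where $\epsilon_L\to0$. Then*

$$P(s)\cdot[X_E,X_{E'}](H(s))=0\qquad\text{for all }s,E,E'. \tag{9}$$

*Proof.* The norms $\|V\|$ are bounded, so $h$ and $p$ are bounded. By Cauchy–Schwarz, their increments between layers $k$ and $k'$ are $O(\sqrt{|k-k'|/L})$. Every subsequence thus has a uniformly convergent further subsequence. The recursions are linear in $V$, so weak convergence lets us pass to the limit in their summed form. The limit solves (8), which has a unique solution.

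Now sample a continuous function $u$ at the points $k/L$. The same argument shows that $\eta$ converges uniformly to the solution of $\eta'=DX_{\mathcal V}(H)\eta+X_u(H)$, $\eta(0)=0$. Hence

$$Q^L(u)\to Q(u)=\int_0^1P\cdot\big(2DX_u(H)\eta+D^2X_{\mathcal V}(H)[\eta,\eta]\big)\,ds.$$

The form $Q$ cannot be negative definite on a space of continuous functions of dimension $N+1$. Otherwise $Q^L(u)<-\epsilon_L\|u\|^2$ for all nonzero $u$ in that space, once $L$ is large. But $\eta_L=0$ imposes only $N$ linear conditions.

Suppose that (9) fails. After changing the sign of $E'$ if needed, its left side is negative on an open interval. For smooth $\chi$ supported in that interval, take

$$u(s)=\chi(s)\big(\cos(\omega s)E+\sin(\omega s)E'\big).$$

Write $\eta(s)=\Phi(s)\int_0^s\Phi^{-1}X_u(H)$, where $\Phi$ is the fundamental matrix. The function $\chi\Phi^{-1}X_E(H)$ is absolutely continuous, and likewise for $E'$. Integration by parts and the Riemann–Lebesgue lemma give, uniformly in $s$ as $\omega\to\infty$,

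$$\omega\eta(s)=\chi(s)\big(\sin(\omega s)X_E(H)-\cos(\omega s)X_{E'}(H)\big)+o(1).$$

Therefore $\omega Q(u)\to\int\chi^2\,P\cdot[X_E,X_{E'}](H)\,ds$. Let $\chi$ range over a space of dimension $N+1$. For large $\omega$, the form $Q$ is negative definite on the corresponding functions $u$, a contradiction. ∎

### A.2 Critical points are smooth and have nearly constant speed

**Lemma 10.** *Let $V$ be a critical point of $\ell_\lambda$, with $\lambda>0$, $\|V\|\le R$ and $|r|\le R'\lambda$. Then, for some $C=C(R,R')$,*

$$\|V\|_\infty\le C,\qquad |V_{k+1}-V_k|\le\frac CL,\qquad \|V\|_\infty^2\le\|V\|^2+\frac CL.$$

*Proof.* By (6), the vectors $\bar p_k=p_k/\lambda$ are bounded. Criticality means that

$$\langle V_k,E\rangle=-\bar p_k\cdot X_E(h_{k-1})\qquad\text{for all }E.$$

This bounds $V_k$, so the increments of $h$ and $\bar p$ are $O(1/L)$. Subtracting two consecutive identities gives

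$$\langle V_{k+1}-V_k,E\rangle=\frac1L\bar p_{k+1}\cdot(DX_{V_{k+1}}X_E)(h_k)-\frac1L\bar p_k\cdot(DX_EX_{V_k})(h_{k-1})+O\Big(\frac{|E|}{L^2}\Big).$$

Hence $V_{k+1}-V_k=O(1/L)$. Taking $E=V_k$, the two main terms now cancel up to $O(L^{-2})$. Thus $|V_{k+1}|^2-|V_k|^2=O(L^{-2})$, and every $|V_k|^2$ is within $O(1/L)$ of the average $\|V\|^2$. ∎

## B Proofs of the main results

### B.1 Proof of Proposition 1

The energy identity gives $\|V(t)-V(0)\|^2\le t\,\ell_\lambda(V(0))$, so the flow is global. If $\lambda>0$, it stays in a compact sublevel set. A gradient trajectory of an analytic function converges to a critical point as soon as it has an accumulation point (Łojasiewicz, 1984).

For a $C^1$ map with everywhere invertible Jacobian, almost no orbit converges to a fixed point having an eigenvalue of modulus greater than one (Lee et al., 2019, Theorem 2). Apply this to the time-one map, whose Jacobian at a critical point is $\exp(-\nabla^2\ell_\lambda)$. ∎

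### B.2 Proof of Proposition 2

Here $j$ and $k$ index neurons. If $b\perp w_j$, then

$$\big[\sigma(w_j\cdot z)w_k,\ \sigma(w_k\cdot z)b\big]=|w_k|^2\,\sigma(w_j\cdot z)\,\sigma'(w_k\cdot z)\,b. \tag{10}$$

Let $u=\lfloor m/4\rfloor$, so that $n\le2u^2$. Let $\Pi_j$ be the orthogonal projection onto $w_j^\perp$. Any $P\in(\mathbb R^q)^n$ orthogonal to all brackets at $a$ satisfies

$$\Pi_j\sum_{i=1}^n\alpha_{ij}\alpha'_{ik}P_i=0,\qquad 1\le j\le2u<k\le4u, \tag{11}$$

with $\alpha_{ij}=\sigma(w_j\cdot Ax_i)$ and $\alpha'_{ik}=\sigma'(w_k\cdot Ax_i)$.

First regard these coefficients as free variables. Give each sample $i$ a different pair $(v,k)$, with $1\le v\le u$ and $2u<k\le4u$. Set $\alpha_{i,2v-1}=\alpha_{i,2v}=\alpha'_{ik}=1$, and set its other coefficients to zero. Then (11) says that $P_i$ is parallel to both $w_{2v-1}$ and $w_{2v}$. These vectors are almost surely linearly independent, so $P=0$. Consequently, some $N\times N$ minor of (11) is a nonzero polynomial in $(\alpha,\alpha')$.

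Now take $x_i=t_ie_1$. The numbers $c_j=w_j\cdot Ae_1$ are independent Gaussians. Neither $\sigma$ nor $\sigma'$ is algebraic. By Lemma 14, the functions $\sigma(c_jt)$ and $\sigma'(c_kt)$, for $j\le2u<k\le4u$, are almost surely algebraically independent. Substituting them one sample at a time leaves the minor nonzero. It is therefore a nonzero analytic function of $(x_1,\dots,x_n)$, and it vanishes only on a null set. ∎

### B.3 Proof of Proposition 3

Suppose the claim fails. Then there is a sequence of second-order points, with $K\to\infty$, such that $L\ge K\rho$ and $|p_0|>K\lambda\rho$. Put

$$\kappa=\Big\lceil\frac{L}{\sqrt K\rho}\Big\rceil,\qquad\tau=\frac\kappa L.$$

Then $\kappa\to\infty$, $\tau\rho\to0$, and $\epsilon:=\lambda/(\tau|p_0|)\le K^{-1/2}\to0$.

The first $\kappa$ layers form a network of depth $\kappa$ with weights $\hat V_k=\tau V_k$. In the norm of that network,

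$$\|\hat V\|^2\le\min\big(\tau\|V\|^2,\ \tau^2\|V\|_\infty^2\big)\to0.$$

Divide the backward states by $|p_0|$, and pass to a subsequence along which $p_0/|p_0|$ tends to a unit vector $\pi$. By Lemma 9 with $\mathcal V=0$, the limit on these layers is $H\equiv a$, $P\equiv\pi$.

Average the criticality equations $p_k\cdot X_E(h_{k-1})=-\lambda\langle V_k,E\rangle$ over $k\le\kappa$. This gives

$$\Big|\frac1\kappa\sum_{k\le\kappa}\frac{p_k}{|p_0|}\cdot X_E(h_{k-1})\Big|\le\epsilon\,\|\hat V\|\,|E|\to0.$$

Thus $\pi\cdot X_E(a)=0$ for every $E$.

Next perturb $\hat V$ by $u$, keeping the later layers fixed. The loss is a smooth function of $h_\kappa$. The corresponding perturbation of $V$ has squared norm $\|u\|^2/\tau$, where $\|u\|$ is computed at depth $\kappa$. If $\eta_\kappa=0$, the second-order condition gives $Q^\kappa(u)/|p_0|\ge-\epsilon\|u\|^2$. By Lemma 9, $\pi\cdot[X_E,X_{E'}](a)=0$ for all $E,E'$. This contradicts the bracket condition. ∎

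### B.4 Proof of Theorem 4

By Proposition 1, the flow converges to a second-order point $V^*$ for almost every initialization. Let $e=\ell(V(0))+\frac\lambda2(1+M^2)$ and $R^2=2e/\lambda$. Then $R$ is bounded uniformly in $L$ and $V(0)$. Since $\ell_\lambda$ decreases, $1+\|V^*\|^2\le R^2$.

For $L\ge KR^2$, inequality (4) gives $|r|\le KR^2\lambda$. Lemma 10 then gives the stated regularity. It also gives $\|V^*\|_\infty^2\le\|V^*\|^2+1\le R^2$ once $L$ is large.

Hence $\rho(V^*)\le2R$. Applying (4) again, we obtain $|r|\le2K\lambda R$, that is,

$$\ell(V^*)\le2K^2\lambda^2R^2=4K^2\lambda e.\qquad∎$$

### B.5 Proof of Theorem 5

Define

$$\mathcal E_\lambda(V)=\ell(V)+\tfrac\lambda2(1+\|V\|^2),\qquad e_j=\mathcal E_{\lambda_j}(V^{(j)}),\qquad z_j=4K^2e_j.$$

Let $\bar e$ bound $e_0$, uniformly in $L$ and $V(0)$. Set

$$R^2=\frac{2\bar e}{\lambda_0}\exp(8K^2\bar e),\qquad L_0=KR^2.$$

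Let $V_j^*$ be the limit of stage $j$ if that stage were continued forever. We show by induction that, with high probability,

$$z_{j+1}\le\frac{z_j}2(1+\theta_j),\quad\text{where }\theta_j=\frac{z_j}{1+z_j},\qquad\text{and}\qquad\|V^{(j+1)}-V_j^*\|_\infty\le\lambda_j. \tag{12}$$

**The recursion bounds the weights.** Inequality (12) implies $z_j-z_{j+1}\ge\theta_j/2$. Since $1+\theta\le\exp(\theta)$,

$$z_{j+1}\exp(2z_{j+1})\le\tfrac12z_j\exp(2z_j).$$

If (12) holds at all stages before $j$, we therefore have $e_j\le\lambda_jR^2/2$. The energy $\mathcal E_{\lambda_j}$ decreases during stage $j$. Throughout that stage, and at $V_j^*$,

$$1+\|V\|^2\le R^2,\qquad\ell(V)\le\lambda_jR^2/2. \tag{13}$$

**The bound continues the recursion.** Finite-time flow maps are local diffeomorphisms, so $V^{(j)}$ has a density. Hence $V_j^*$ is almost surely a second-order point. By (13) and the choice of $L_0$, inequality (4) applies to it.

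Put $f=\ell(V_j^*)$ and $g=\frac{\lambda_j}2(1+\|V_j^*\|^2)$. Then $f+g\le e_j$, and (4) gives $f\le2K^2g^2$. In particular $f/g<z_j$, so

$$\mathcal E_{\lambda_{j+1}}(V_j^*)=f+\frac g2=\frac{f+g}2\Big(1+\frac f{f+g}\Big)<\frac{e_j}2(1+\theta_j).$$

The inequality is strict, so (12) holds for all sufficiently long durations. By dominated convergence, there is a deterministic threshold for $T_j$ above which the first failure of (12) occurs at stage $j$ with probability at most $\delta2^{-j-1}$. A union bound and (13) prove (i).

**The limit.** By (4) and (13), the residual at $V_j^*$ satisfies $|r|\le KR^2\lambda_j$. Lemma 10 thus applies with constants independent of $j$ and $L$. By (12), the sequences $(V^{(j)})$ and $(V_j^*)$ have the same accumulation points. This proves (ii).

Let $\mathcal F(V)$ be the vector of training outputs. Criticality reads $V_j^*=D\mathcal F(V_j^*)^*(-r/\lambda_j)$. The multipliers $-r/\lambda_j$ are bounded, and passing to a subsequence proves (iii).

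Finally, apply the Arzelà–Ascoli theorem to the piecewise linear interpolations of the weights in (ii). It gives a uniformly convergent subsequence with a Lipschitz limit. By Lemma 9, the training outputs converge to those of the neural ODE, which therefore interpolates. ∎

### B.6 Proof of Proposition 6

Fix a unit vector $b\in\mathbb R^{d'}$. For $c\in\mathbb R^n$, choose the labels $y_i=BAx_i-c_ib$. At $V=0$, we have $h_k=a$ and $p_{k,i}=c_iB^\top b$.

The gradient vanishes if $c$ is orthogonal to the $m$ vectors $(\sigma(w_j\cdot a_i))_{i\le n}$. This proves (i).

If $n>m(m+1)$, choose a unit vector $c$ that is also orthogonal to the $m^2$ vectors $(\sigma(w_j\cdot a_i)\sigma'(w_k\cdot a_i))_{i\le n}$. Then $Q^L=0$ by (7). The remaining term of the Hessian is positive semidefinite, so $\nabla^2\ell_\lambda(0)\succeq\lambda I$. ∎

### B.7 Proof of Corollary 8

For (i), the proof of Proposition 3 uses a fraction $\tau\to0$ of the layers and treats all later layers as an arbitrary smooth loss. It therefore applies, with $K$ depending also on $\varepsilon$. The assumption on the blocks gives $Bp_{0,i}=r_i$, hence (4). The first two steps of Section B.5 then apply to the joint parameter.

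For (ii), take $\bar e=\lambda_0(3+M^2)/2$ and $R^2=2(3+M^2)$. By (6), inequality (4) holds on $\{\|V\|\le R\}$ for large $L$, in the form $|r|\le K'\lambda\rho(V)$ with $K'=Ke^{2C_0R}$. If $\lambda_0$ is small enough that $\exp(8K'^2\bar e)\le2$, Section B.5 applies with $K'$ and this $R$. ∎

## C Proof of Theorem 7

We use the following fact (Bierstone and Milman, 1988, Section 2). The common zero set of finitely many analytic functions on a connected analytic manifold is a countable union of connected analytic submanifolds. These have lower dimension unless all the functions vanish identically.

The plan is to differentiate (9) in depth. Each derivative produces order $m^2$ new conditions and only $qm$ new unknowns. Generic inputs cannot satisfy them all.

### C.1 Derivatives of the bracket condition

For a smooth control $\mathcal V$ and a field $Y(s,z)$ on $\mathbb R^q$, define $\mathcal LY=\partial_sY+[\mathcal V(s)\varphi,Y]$. Along (8), for each sample $i$,

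$$\frac d{ds}\big(P_i\cdot Y(s,H_i)\big)=P_i\cdot(\mathcal LY)(s,H_i). \tag{14}$$

Given $\nu\ge1$, let $J\ge0$ be the largest integer with $(q+2)qmJ<\nu$. Consider the fields $\mathcal L^l[E\varphi,E'\varphi]$, for $l\le J$, at a fixed depth. They depend only on the jet $u=(\mathcal V,\mathcal V',\dots,\mathcal V^{(J-1)})$ at that depth. Let $\mathcal S(u)$ be their span.

We call $u$ *admissible* if $\mathcal V\ne0$ and every zero column of $\mathcal V$ is also zero in the listed derivatives. For $J=0$, the empty jet is admissible.

**Lemma 11.** *For almost every $W$, the following holds for all $\nu$, all admissible $u$ and all $\nu'\le\nu$. For almost every $(z_1,\dots,z_{\nu'})$, the map $Y\mapsto(Y(z_i),\partial_1Y(z_i))_{i\le\nu'}$ sends $\mathcal S(u)$ onto $\mathbb R^{2q\nu'}$.*

*Proof.* Put

$$\vartheta_j=\mathrm{sgn}(w_{j1})|w_{j1}|^{\beta-1},\qquad\tilde w_j=\vartheta_jw_j,\qquad\mu_j=\tilde w_{j1}=|w_{j1}|^\beta.$$

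The matrix $\tilde W$ with rows $\tilde w_j$ has a density. Almost surely, the $\mu_j$ are linearly independent over $\mathbb Q$, and $\det(Z\tilde W)\ne0$ for every integer $q\times m$ matrix $Z$ of rank $q$.

Among the nonzero columns of $\mathcal V$, let $*$ be the index with the largest $\mu_j$, and let $v$ be that column. If $J=0$, choose $*$ and $v\ne0$ arbitrarily.

**Removing resonant pairs.** Call a pair of distinct indices $j,k\ne*$ resonant if $(\tilde w_j+\tilde w_k+t\tilde w_*)\cdot v=0$ for some integer $t$. If there were $q$ disjoint resonant pairs, they would give an integer matrix $Z$ of rank $q$ with $Z\tilde Wv=0$. This is impossible.

Remove $*$ and a maximal family of disjoint resonant pairs. At least $m-2q+1$ indices remain, and none of their pairs is resonant. For these pairs and $0\le l\le J$, the *rates* $\alpha=\mu_j+\mu_k+l\mu_*$ are distinct. Their number is at least

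$$(J+1)\frac{m(m-4q)}2\ge2(J+1)(q+2)qm\ge2\nu.$$

**Asymptotics on the imaginary axis.** Evaluate at $z=\mathrm i\tau e_1$, with $\tau\to+\infty$. Put $T=-\mathrm i\gamma\beta\tau^{\beta-1}$ and $\sigma_j=\sigma(w_j\cdot z)$. By (G),

$$\sigma^{(t)}(w_j\cdot z)\sim(T\vartheta_j)^t\sigma_j.$$

To leading order, neuron $j$ is thus differentiated like $\exp(T\tilde w_j\cdot z)$.

Take $Y=\sigma(w_j\cdot z)\sigma'(w_k\cdot z)b$ with $b\perp w_j$. It is a bracket by (10). The field $\mathcal L^lY$ contains the $l$-fold bracket of $\sigma(w_*\cdot z)v$ with $Y$. Every other term has fewer than $l$ control factors, or involves a control neuron with smaller $\mu$. By admissibility, these terms have exponential rate below $\alpha$.

For constant $T$, we have

$$[e^{T\tilde w_*\cdot z}v,\ e^{T\xi\cdot z}b]=Te^{T(\xi+\tilde w_*)\cdot z}\big((\xi\cdot v)I-v\tilde w_*^\top\big)b.$$

With $S_\alpha=\sigma_j\sigma_k\sigma_*^lT^{l+1}$, it follows that

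$$\mathcal L^lY=S_\alpha\big(\vartheta_kM_\alpha b+o(1)\big),\qquad\partial_1\mathcal L^lY=TS_\alpha\big(\alpha\vartheta_kM_\alpha b+o(1)\big),$$

where

$$M_\alpha=\prod_{t=0}^{l-1}\Big(\big((\tilde w_j+\tilde w_k+t\tilde w_*)\cdot v\big)I-v\tilde w_*^\top\Big).$$

The eigenvalues of each factor have the form $(\tilde w_j+\tilde w_k+t'\tilde w_*)\cdot v$, with $t'$ an integer. Hence $M_\alpha$ is invertible.

Exchanging $j$ and $k$ also allows $b\perp w_k$, and $w_j^\perp+w_k^\perp=\mathbb R^q$. Each rate therefore supplies a block of $q$ fields in $\mathcal S(u)$, whose leading vectors form an invertible matrix $N_\alpha$.

**The determinant.** Choose $2\nu'$ rates. Form the square matrix of values and $\partial_1$-derivatives of their fields at $z_1,\dots,z_{\nu'}$. We show by induction on $\nu'$ that its determinant is not identically zero.

Expand along the $2q$ rows of $z_{\nu'}=\mathrm i\tau e_1$. Since $\log|S_\alpha|\sim\gamma\alpha\tau^\beta$, the minor formed by the two largest rates $\alpha,\alpha'$ has a strictly larger exponential rate than any other. Its leading coefficient is

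$$\det\begin{pmatrix}N_\alpha&N_{\alpha'}\\ \alpha N_\alpha&\alpha'N_{\alpha'}\end{pmatrix}=(\alpha'-\alpha)^q\det N_\alpha\det N_{\alpha'}\ne0.$$

By induction, its cofactor is nonzero for some choice of the other points. The determinant is thus a nonzero entire function, and its real zero set is null. ∎

### C.2 A dimension count

Fix $W$ as in Lemma 11. Let $\mathcal B_\nu$ be the set of $z\in(\mathbb R^q)^\nu$ for which there are an admissible $u$ and nonzero vectors $P_1,\dots,P_\nu$ with

$$\sum_{i=1}^\nu P_i\cdot Y(z_i)=0\qquad\text{for all }Y\in\mathcal S(u). \tag{15}$$

The next argument is in the spirit of Terracini's lemma on secant varieties.

**Lemma 12.** *The closure of $\mathcal B_\nu$ is null.*

*Proof.* Equation (15) is polynomial in $P$, in $u$ and in finitely many values $\sigma^{(l)}(w_j\cdot z_i)$. By the Tarski–Seidenberg theorem, $\mathcal B_\nu$ is described by the signs of finitely many analytic functions of $z$. Its boundary lies in the zero sets of those that are not identically zero, so it is null. It remains to show that the interior is empty.

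Suppose otherwise. The set of admissible solutions $(z,P,u)$ is a countable union of analytic submanifolds. By Sard's theorem, the projection of one of them onto $z$ is a submersion somewhere. We obtain an analytic solution $(P(z),u(z))$ on an open set.

Shrink this set so that $u$ has constant rank, at most $D=qmJ$. On a fiber of $u$, locally, at most $D$ scalar coordinates of $z$ are functions of the others. Let $I$ be the set of samples containing no dependent coordinate. Then $|I|\ge\nu-D$. Fix the free coordinates outside $I$. The points $(z_i)_{i\in I}$ now range over an open set while $u$ stays constant.

Differentiate (15) in the first coordinate of $z_i$, for $i\in I$. This places the functional $Y\mapsto P_i\cdot\partial_1Y(z_i)$ in the span of two families:

- the $q\nu$ components of the evaluations $Y(z_j)$;
- the functionals $P_j\cdot\partial_tY(z_j)$, one for each dependent coordinate $z_{jt}$.

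This span has dimension at most $q\nu+D$.

By Lemma 11, at almost every $(z_i)_{i\in I}$, the components of $Y(z_i)$ and the functionals $P_i\cdot\partial_1Y(z_i)$, for $i\in I$, are linearly independent. Therefore $(q+1)(\nu-D)\le q\nu+D$. This means $\nu\le(q+2)D$, which contradicts the choice of $J$. ∎

Let $\Omega\subset(\mathbb R^q)^n$ be the set of configurations having no subtuple in the closure of the corresponding $\mathcal B_\nu$. It is open and has full measure. Since $A$ has rank $q$, we have $a\in\Omega$ almost surely.

### C.3 From measurable controls to analytic controls

**Lemma 13.** *Suppose that (8) and (9) hold on an interval on which $H\in\Omega$ and $P\ne0$. Then $\mathcal V=0$ almost everywhere on that interval.*

*Proof.* Suppose not. Write $\zeta=(H,P)$, and write (8) as $\zeta'=\mathcal X(\zeta)\mathcal V$. Let $\mathcal Z$ be the analytic subset of $\Omega\times(\mathbb R^N\setminus\{0\})$ defined by (9). Choose a connected analytic submanifold $\Sigma\subset\mathcal Z$, of minimal dimension, such that

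$$\Theta=\{s:\zeta(s)\in\Sigma,\ \mathcal V(s)\ne0\}$$

has positive measure. By a countable covering, we may assume that $\Sigma$ is the zero set of an analytic submersion $g$ on an open set.

For almost every $s\in\Theta$, we have $(g\circ\zeta)'(s)=0$. Thus $\mathcal V(s)$ lies in the kernel of $G=Dg\,\mathcal X$ at $\zeta(s)$. The rank of $G$ on $\Sigma$ is maximal outside a proper analytic subset. By minimality, $\zeta(s)$ avoids this subset for almost every $s\in\Theta$.

Near such a point, the kernel of $G$ has a nowhere vanishing analytic section $U$. The field $\mathcal XU$ is tangent to $\Sigma$. Integrating it gives a solution of (8) inside $\mathcal Z$, driven by a nonzero analytic control.

Choose a depth at which every column of this control is nonzero, except those that vanish identically. Its jets there are admissible. Differentiating (9) by means of (14) shows that the points $H_i$ with $P_i\ne0$ form an element of some $\mathcal B_\nu$. This contradicts $H\in\Omega$. ∎

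### C.4 End of the proof

If (5) fails, there are networks with $L\to\infty$, $\|V\|\le M$ and $r\ne0$ for which its left side is $o(|r|)$. By (6), $|p_0|$ is comparable to $|p_L|=|r|$. Divide $p$ by $|p_0|$. Along a subsequence, $V$ converges weakly to some $\mathcal V$, and the normalized $p_0$ converges to a unit vector. Lemma 9 gives a solution of (8) and (9). Its component $P$ never vanishes, since it solves a linear equation.

Suppose that $\mathcal V\ne0$, and let $s_0$ be the infimum of its essential support. Then $H(s_0)=a\in\Omega$, so $H$ stays in $\Omega$ just after $s_0$. This contradicts Lemma 13.

Hence $\mathcal V=0$ and $H\equiv a$. The residual tends to $r^0=(Ba_i-y_i)_i$, which is nonzero because $\nabla\ell(0)\ne0$. So $P$ is a constant nonzero multiple of $(B^\top r_i^0)_i$. Testing the normalized gradient against constant perturbations gives $P\cdot X_E(a)=0$ for every $E$. This says that $\nabla\ell(0)=0$, a contradiction. Inequality (5) follows.

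A trajectory that returns to the ball at arbitrarily large times has an accumulation point there. By Proposition 1 it converges, and for almost every initialization its limit is a second-order point. By (5), that limit interpolates. ∎

## D A technical lemma

**Lemma 14.** *Let $f_1,\dots,f_k$ be real-analytic on $\mathbb R$, with none of them algebraic. For almost every $c\in\mathbb R^k$, the functions $t,f_1(c_1t),\dots,f_k(c_kt)$ are algebraically independent.*

*Proof.* We use induction on $k$, the case $k=0$ being clear. Fix $c_1,\dots,c_{k-1}$ for which the claim holds, and fix a degree bound $D$.

The functions $t^af_k(t)^b$, for $0\le a,b\le D$, are linearly independent. Their span has a basis $g_j(t)=t^{v_j}(1+O(t))$ with distinct orders $v_j$. The functions $c^{-v_j}g_j(ct)$ are analytic in $(c,t)$ and equal $t^{v_j}$ at $c=0$. For $c\ne0$, they span the same space as the functions $t^af_k(ct)^b$.

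Multiply them by all monomials of degree at most $D$ in $f_1(c_1t),\dots,f_{k-1}(c_{k-1}t)$. The Gram determinant of these products in $L^2(0,1)$ is analytic in $c$. It is nonzero at $c=0$ by the induction hypothesis, so it is nonzero for almost every $c$. A countable intersection over $D$ and Fubini's theorem complete the proof. ∎
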